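\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}

\title[Normal extremes under Berman's condition]{\bf Exact convergence rates of normal extremes under Berman's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(X_i)_{i\ge1}$ be a stationary Gaussian sequence with standard normal marginals, whose correlations satisfy Berman's condition $r_k\log k\to0$. Its maximum, normalized by the classical constants, converges weakly to the Gumbel law. With no further assumption on the correlations, we find the exact rate of this convergence, constant included, for the Berry--Esseen bound, the $W_1$ distance, the total variation distance, the Kullback--Leibler divergence and the Fisher information. The dependence enters only through the number
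\[
\beta_n=\frac1{n^2}\sum_{i,j=1}^n\big(r_{i-j}\log n+(r_{i-j}\log n)^2\big).
\]
Each of the five formulas of Lei, Ma and Tian for independent variables remains true if and only if $\beta_n=o((\log\log n)^2/\log n)$. Under the same assumption we obtain the exact rates for all norming constants that give the Gumbel limit, and the asymptotics of the infimum of each distance over all norming constants.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60G70, 60G15, 60F05.

\section{Introduction}

Let $(X_i)_{i\ge1}$ be a stationary Gaussian sequence with mean $0$, variance $1$ and correlations $r_k=r_{-k}=\mathbb E X_1X_{1+k}$, and put $X_{(n)}=\max_{1\le i\le n}X_i$. Berman \cite{Berman} proved that if
\begin{equation}\label{berman}
r_k\log k\to0\qquad(k\to\infty),
\end{equation}
then $Y_n=a_n(X_{(n)}-b_n)$ converges weakly to the Gumbel law $\Lambda(x)=e^{-e^{-x}}$. The constants are those of the independent case:
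\begin{equation}\label{classical}
a_n=\sqrt{2\log n},\qquad b_n=\sqrt{2\log n}-\frac{\log\sqrt{4\pi\log n}}{\sqrt{2\log n}}.
\end{equation}
If $r_k\log k$ has a positive limit instead, the limit law is no longer Gumbel \cite{MY}; see \cite{LM} for recent work on strong correlations.

The speed of convergence has been studied mostly for independent variables. Hall \cite{Hall} showed that the best uniform rate over all norming constants has order $1/\log n$, and Gasull, Jolis and Utzet \cite{GJU} lowered the constant in his upper bound. For general independent samples, de Haan and Resnick \cite{dHR} obtained exact uniform and total variation rates under second-order conditions, and Johnson \cite{Johnson} studied convergence in relative entropy. The closest work to ours is that of Lei, Ma and Tian \cite{LMT}, who found the exact rates for independent normal variables in five distances.

We use their conventions. Let $F_n$ and $f_n$ be the distribution function and the density of $Y_n$, let $\cL(Y_n)$ be its law, and let $\lambda(x)=e^{-x-e^{-x}}$ be the Gumbel density. Besides the Berry--Esseen bound $\sup_x|F_n(x)-\Lambda(x)|$, the quantities are the following.
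\begin{itemize}
\item The Wasserstein distance $W_1(\cL(Y_n),\Lambda)=\int_\RR|F_n-\Lambda|\,dx$.
\item The total variation distance $\|\cL(Y_n)-\Lambda\|_{\rm TV}=\int_\RR|f_n-\lambda|\,dx$.
\item The Kullback--Leibler divergence $D_{\rm KL}(\cL(Y_n)|\Lambda)=\int_\RR f_n\log(f_n/\lambda)\,dx$.
\item The Fisher information $I(\cL(Y_n)|\Lambda)=\frac14\int_\RR[(\log(f_n/\lambda))']^2f_n\,dx$.
\end{itemize}
Theorem 1 of \cite{LMT} says that, for independent $X_i$ and the constants \eqref{classical}, the five quantities are asymptotic, in this order, to
\begin{equation}\label{iid}
\frac{\varepsilon_n}e,\quad\varepsilon_n,\quad\frac{2\varepsilon_n}e,\quad\frac{\varepsilon_n^2}2,\quad\frac{\varepsilon_n^2}2,
\qquad\text{where }\varepsilon_n=\frac{(\log\log n)^2}{16\log n}.
\end{equation}

For dependent sequences, the usual approach is to bound the difference between the distribution function of $X_{(n)}$ and its independent counterpart. This is done by the normal comparison method \cite{LLR,Piterbarg} or by the Stein--Chen method \cite{HJ}. For rapidly decaying correlations, Rootz\'en \cite{Rootzen} obtained bounds of polynomial order, which are sharp for $m$-dependent sequences. When such a bound is $o(\varepsilon_n)$, it transfers the first rate in \eqref{iid} to the dependent sequence. Under \eqref{berman} alone, however, the dependence may be the leading source of error. Moreover, the last three quantities involve the density of the maximum or its derivative, and the product formula on which \cite{LMT} rests is no longer available.

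We determine all five rates under \eqref{berman} alone. Define
\begin{equation}\label{beta}
\beta_n=\frac{\log n}{n^2}\sum_{i,j=1}^nr_{i-j}+\frac{(\log n)^2}{n^2}\sum_{i,j=1}^nr_{i-j}^2 .
\end{equation}
The first sum is a variance, so both terms are nonnegative. Splitting the sums at $|i-j|=\sqrt n$ shows that \eqref{berman} implies $\beta_n\to0$.

\begin{thm}\label{main}
Let $(X_i)_{i\ge1}$ be a stationary Gaussian sequence with mean $0$ and variance $1$ that satisfies \eqref{berman}. Let $Y_n=a_n(X_{(n)}-b_n)$ with the constants \eqref{classical}, and put $\kappa_n=\max_{y>0}e^{-y}(\varepsilon_ny+\beta_ny^2)$. Then, as $n\to\infty$,
\begin{align*}
\sup_{x\in\RR}|\PP(Y_n\le x)-\Lambda(x)|&=\kappa_n(1+o(1));\\
W_1(\cL(Y_n),\Lambda)&=(\varepsilon_n+\beta_n)(1+o(1));\\
\|\cL(Y_n)-\Lambda\|_{\rm TV}&=2\kappa_n(1+o(1));\\
D_{\rm KL}(\cL(Y_n)|\Lambda)&=\big(\tfrac12\varepsilon_n^2+2\varepsilon_n\beta_n+4\beta_n^2\big)(1+o(1));\\
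I(\cL(Y_n)|\Lambda)&=\big(\tfrac12\varepsilon_n^2+4\varepsilon_n\beta_n+14\beta_n^2\big)(1+o(1)).
\end{align*}
In particular, any one of these five quantities is asymptotic to its value in \eqref{iid} if and only if $\beta_n=o(\varepsilon_n)$.
\end{thm}

For independent variables $\beta_n=O((\log n)^2/n)$, so Theorem \ref{main} contains \cite[Theorem 1]{LMT}. No sign, monotonicity or summability of $(r_k)$ is assumed, and no spectral density. We know of no earlier proof that the last two quantities even tend to zero under \eqref{berman}.

\begin{rmk}
The rates \eqref{iid} hold whenever $r_k=o((\log\log k/\log k)^2)$, and here $o$ cannot be replaced by $O$. Indeed, if $r_k\sim c(\log\log k/\log k)^2$ with $c>0$, then $\beta_n\sim16c\,\varepsilon_n$ and all five constants change.

The signs of the correlations matter too. Fix $\sigma>1$ and a large $k_0$. If $r_k=(\log(k+k_0))^{-\sigma}$ for $k\ge1$, then $\beta_n\sim(\log n)^{1-\sigma}$, and \eqref{iid} holds exactly when $\sigma\ge2$. If these correlations are multiplied by $(-1)^k$, then $\beta_n\sim(\log n)^{2-2\sigma}$, and \eqref{iid} holds exactly when $\sigma\ge3/2$. The positive examples exist by P\'olya's convexity criterion, and the alternating one is obtained by passing to $(-1)^iX_i$.
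\end{rmk}

The proof starts from the interpolation between dependent and independent variables that underlies the normal comparison method \cite{Plackett,Berman,Piterbarg}. We apply it to all the laws obtained by fixing a bounded number of distant coordinates at the level under study. This gives a system of differential equations which can be solved with a small relative error. Exact formulas then convert the solution into expansions of $f_n$ and $f_n'/f_n$, and the log-concavity of $F_n$ controls the tails.

Section 2 contains these estimates, and Section 3 deduces Theorem \ref{main}. Section 4 gives the exact rates for general norming constants (Theorem \ref{general}) and for the best ones (Theorem \ref{best}).

The assumptions of Theorem \ref{main} on $(X_i)$ are in force in the whole paper, together with the following notation.
\begin{itemize}
\item $L=\log n$ and $[n]=\{1,\dots,n\}$. The vector $\one$ has all entries equal to $1$.
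\item $\phi$ is the standard normal density, $\Psi(u)=\int_u^\infty\phi$ and $h=\phi/\Psi$. The standard bivariate normal density with correlation $c$ is $\phi_2(\cdot,\cdot\,;c)$.
\item $\Sigma_S$ is the covariance matrix of $(X_i)_{i\in S}$.
\item $C$ is a constant that may change from line to line. It may depend on $(r_k)$, but not on $n$ or $x$. We write $A\lesssim B$ if $A\le CB$ for large $n$, and $A\asymp B$ if also $B\lesssim A$.
\end{itemize}

\section{Preliminaries}

It takes no extra work to allow general constants $a=a_n>0$ and $b=b_n$. Put
\begin{equation}\label{pq}
p_n=-\log(n\Psi(b_n)),\qquad q_n=\frac{h(b_n)}{a_n}-1,
\end{equation}
and call $(a_n,b_n)$ \emph{admissible} if $p_n\to0$ and $q_n\to0$. In this section $(a_n,b_n)$ is any admissible sequence. The expansion of the Mills ratio gives, as $u\to\infty$,
\begin{equation}\label{mills}
h(u)=u+u^{-1}+O(u^{-3}),\qquad h'(u)=h(u)(h(u)-u)=1+O(u^{-2}).
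\end{equation}
Hence $a\sim b\sim\sqrt{2L}$. Also $n\phi(b)/a=e^{-p_n}(1+q_n)\to1$. Define
\begin{equation}\label{psi}
\theta(x)=p_n+q_nx+\frac{x^2}{4L},\qquad\psi_n(x)=\theta(x)+\beta_ne^{-x},
\end{equation}
and
\[
\delta=|p_n|+|q_n|+\frac1L+\beta_n,\qquad\ell=9\log\frac1\delta,\qquad\cW=[-\log\ell,\ \ell].
\]
Then $\delta\to0$. Since $\delta\ge1/L$, a negative power of $n$ is eventually smaller than any fixed power of $\delta$. With each $x\in\RR$ we associate
\[
u=b+\frac xa,\qquad t=n\Psi(u),\qquad y=e^{-x},\qquad\omega=1+|x|+e^{-x}.
\]
Up to and including Lemma \ref{local}, all estimates are uniform in $x\in\cW$ and in the indices and the parameter $s$ that occur in them. The symbol $\cE$ denotes a quantity bounded in absolute value by $o(\delta)\,\omega^C$, with the same uniformity. On $\cW$ we have $\omega\lesssim\ell$, so $\delta\omega^C\to0$ uniformly for every $C$. Smooth functions of quantities of size $O(\delta\omega^C)$ may therefore be expanded to first order with remainder $\cE$.

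On $\cW$ we have $u^2=2L(1+o(1))$. The function $z(x)=-\log t$ satisfies $z(0)=p_n$, $z'=h(u)/a$ and $z'(0)=1+q_n$. By \eqref{mills}, both $z''$ and $(h(u)-u)/a$ equal $(1+o(1))/(2L)$. Thus $z=x+\theta+\cE$, and
\begin{equation}\label{basic}
t=y(1-\theta+\cE),\qquad\frac{h(u)}a=1+\theta'+\cE,\qquad\frac ua=1+\theta'-\theta''+\cE.
\end{equation}
In particular $t/y\to1$ and $t-y\to0$ uniformly on $\cW$, so for large $n$
\begin{equation}\label{trange}
\delta^9/2\le t\le2\ell,\qquad e^t\le2\delta^{-9}.
\end{equation}

We begin with two lemmas on the correlations.

\begin{lem}\label{nondeg}
Every matrix $\Sigma_S$ is invertible, and $\rho:=\sup_{k\ge1}|r_k|<1$. The eigenvalues of $\Sigma_S$ are bounded away from zero over all $S$ with $|S|\le3$.
\end{lem}

\begin{proof}
Since $r_k\to0$, the spectral measure has no atoms, by Wiener's theorem. A nonzero trigonometric polynomial has finitely many zeros, so it has positive $L^2$ norm for this measure. Thus every $\Sigma_S$ is invertible. In particular $|r_k|<1$ for $k\ge1$, and so $\rho<1$.

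Any sequence of triples $i<j<k$ has a subsequence along which each of the gaps $j-i$ and $k-j$ is either constant or tends to infinity. Along it $\Sigma_{\{i,j,k\}}$ converges to a block diagonal matrix whose blocks have the form $\Sigma_S$. This limit is invertible, which proves the last claim.
\end{proof}

Put
\[
\alpha=\frac{1-\rho}{3(1+\rho)}\in(0,\tfrac13],\qquad m=n^\alpha .
\]
Two indices $i,j\in[n]$ are \emph{far} if $|i-j|>m$, and \emph{close} otherwise. By \eqref{berman},
\begin{equation}\label{far}
\sup_{k>m/2}|r_k|=o(1/L).
\end{equation}
Let $w_{ij}=u^2r_{i-j}$ if $i,j$ are far, and $w_{ij}=0$ otherwise. Then $\max_{i,j}|w_{ij}|=o(1)$. Put $\bar w_i=n^{-1}\sum_{j=1}^nw_{ij}$.

\begin{lem}\label{averages}
We have
\begin{gather}
\frac1{n^2}\sum_{i,j}\Big(w_{ij}+\frac{w_{ij}^2}2\Big)=2\beta_n+o(\delta),\label{av1}\\
\max_i\frac1n\sum_jw_{ij}^2\lesssim\delta,\qquad\max_i|\bar w_i|\lesssim\delta^{5/8}.\label{av2}
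\end{gather}
\end{lem}

\begin{proof}
Redefining $w_{ij}=u^2r_{i-j}$ for close pairs as well changes each left side by $O(L^2m/n)=o(\delta)$. We do so within this proof. Let
\[
\mu_1=\frac1{n^2}\sum_{i,j}r_{i-j},\qquad\mu_2=\frac1{n^2}\sum_{i,j}r_{i-j}^2.
\]
Both numbers are nonnegative, $\beta_n=L\mu_1+L^2\mu_2$, and $u^2\sim2L$. This gives \eqref{av1}, and also $u^2\mu_1\lesssim\delta$ and $u^4\mu_2\lesssim\delta$.

The stationary sequence $X_i^2/\sqrt2$ has covariances $r_k^2$. The variance of a sum of $2n$ consecutive terms is at most four times that of a sum of $n$ consecutive terms. Hence
\begin{equation}\label{doubling}
n\sum_{|k|<n}r_k^2\le\sum_{|k|<2n}(2n-|k|)r_k^2\le4n^2\mu_2,
\end{equation}
which gives the first bound in \eqref{av2}.

The matrix $\Sigma=\Sigma_{[n]}$ is positive definite, and its operator norm is at most its Frobenius norm $n\sqrt{\mu_2}$. So $|\Sigma\one|^2\le n\sqrt{\mu_2}\,\one^T\Sigma\one$, and
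\begin{equation}\label{meansq}
\frac1n\sum_i\bar w_i^2=\frac{u^4|\Sigma\one|^2}{n^3}\le u^4\mu_1\sqrt{\mu_2}\lesssim\delta^{3/2}.
\end{equation}
The sums $\sum_jr_{i-j}$ and $\sum_jr_{i'-j}$ differ in $2|i-i'|$ terms $r_k$, with distinct $k$ and $|k|<n$. By the Cauchy--Schwarz inequality and \eqref{doubling},
\[
|\bar w_i-\bar w_{i'}|\lesssim(\delta|i-i'|/n)^{1/2}.
\]
Given $i$, take an interval of $\lceil\delta^{1/4}n\rceil$ indices in $[n]$ that contains $i$. By \eqref{meansq} it contains an $i'$ with $\bar w_{i'}^2\lesssim\delta^{5/4}$. Since $|i-i'|\le\delta^{1/4}n$, we get $|\bar w_i|\lesssim\delta^{5/8}$.
\end{proof}

What matters in \eqref{av2} is that $5/8$ exceeds the exponent $1/2$ given by the Cauchy--Schwarz inequality alone.

For $s\in[0,1]$ let $X_i^s=\sqrt s\,X_i+\sqrt{1-s}\,Z_i$, where the $Z_i$ are independent standard normal variables, independent of $(X_i)$. Call a set $S\subset[n]$, possibly empty, \emph{separated} if its distinct elements are pairwise far. Let $\PP_S^s$ be the Gaussian conditional law of $(X^s_j)_{j\le n}$ given $X_i^s=u$ for all $i\in S$. Let $V_S$ be the set of $j\in[n]$ that are far from every element of $S$. Put
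\[
E_S=\{X_j^s\le u\text{ for all }j\in V_S\},\qquad R_S(s)=e^t\,\PP_S^s(E_S),\qquad w_{Sj}=\sum_{i\in S}w_{ij}.
\]
In the next three lemmas $d$ is an arbitrary fixed nonnegative integer. The estimates are uniform over separated sets with $|S|\le d$, and their constants may depend on $d$. By \eqref{far}, the covariance matrix $\Sigma_S(s)=\mathrm{Id}+s(\Sigma_S-\mathrm{Id})$ of $(X_i^s)_{i\in S}$ satisfies
\begin{equation}\label{inverse}
\Sigma_S(s)^{-1}=\mathrm{Id}+o(1/L),\qquad\partial_s\,\Sigma_S(s)^{-1}=o(1/L).
\end{equation}

\begin{lem}\label{close}
{\rm(i)} For large $n$, $\PP_S^s(X_j^s>u\text{ for some }j\in[n]\setminus V_S)\le n^{-\alpha}$.

{\rm(ii)} If $|c|\le\rho+o(1)$ and $v,v'=u(1+o(1))$, then $\phi_2(v,v';c)\le n^{-1-3\alpha+o(1)}$. A sum of such terms over the close pairs is at most $n^{-2\alpha+o(1)}$.
\end{lem}

\begin{proof}
(i) Indices in $S$ contribute nothing, and there are at most $2dm$ other indices outside $V_S$. Let $j$ be one of them, let $i\in S$ be nearest to $j$, and put $c=sr_{i-j}$. All other elements of $S$ are at distance more than $m/2$ from $j$. By \eqref{far} and \eqref{inverse}, $X_j^s$ has conditional mean $u(c+o(1))$ and conditional variance $1-c^2+o(1)$. Since $|c|\le\rho$,
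\[
\PP_S^s(X_j^s>u)\le\exp\Big(-\frac{u^2}2\Big(\frac{1-c}{1+c}+o(1)\Big)\Big)\le n^{-3\alpha+o(1)}.
\]
Summing over $j$ proves (i).

(ii) We have $\phi_2(v,v';c)\lesssim\exp\big(-\frac{v^2+v'^2}{2(1+|c|)}\big)$ and $\frac2{1+\rho}=1+3\alpha$. There are $O(nm)$ close pairs.
\end{proof}

Let $M_d$ be the supremum of $R_S(s)$ over $x\in\cW$, $s\in[0,1]$ and separated $S$ with $|S|\le d$. The next lemma gives the system of equations mentioned in the introduction.

\begin{lem}\label{system}
We have $R_S(0)=1+o(\delta)$ and
\begin{equation}\label{ode}
\begin{aligned}
R_S'(s)={}&-\frac tn\sum_{j\in V_S}w_{Sj}\,e^{sw_{Sj}}R_{S\cup\{j\}}(s)\\
&+\frac{t^2}{2n^2}\sum_{\substack{j,k\in V_S\\ |j-k|>m}}w_{jk}\,e^{s(w_{Sj}+w_{Sk}+w_{jk})}R_{S\cup\{j,k\}}(s)+(1+M_{d+2})\,\cE .
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
The first claim follows from $R_S(0)=e^t(1-t/n)^{|V_S|}$ and $|V_S|=n-O(m)$.

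For $j\in V_S$ let $g_j=(r_{i-j})_{i\in S}$, a vector with entries $o(1/L)$. Under $\PP_S^s$ the variable $X_j^s$ has mean $us\,g_j^T\Sigma_S(s)^{-1}\one$ and variance $1-s^2g_j^T\Sigma_S(s)^{-1}g_j$. For $k\in V_S\setminus\{j\}$, its covariance with $X_k^s$ is $sr_{j-k}-s^2g_j^T\Sigma_S(s)^{-1}g_k$. After standardization, $E_S$ is the event that a nondegenerate Gaussian vector with standard marginals and correlations $c_{jk}(s)$ lies below certain levels $u_j(s)$. By \eqref{inverse},
\begin{equation}\label{standard}
\begin{aligned}
u_j&=u-\frac{sw_{Sj}}u+o(uL^{-2}),&\qquad c_{jk}&=sr_{j-k}+o(L^{-2}),\\
u_j'&=-\frac{w_{Sj}}u+o(uL^{-2}),&c_{jk}'&=r_{j-k}+o(L^{-2}).
\end{aligned}
\end{equation}
Plackett's identity \cite{Plackett} says that the derivative of a nondegenerate normal distribution function in the correlation $c_{jk}$ equals its mixed derivative in the $j$th and $k$th arguments. With the chain rule it gives
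\begin{equation}\label{plackett}
\begin{aligned}
\partial_s\PP_S^s(E_S)={}&\sum_{j\in V_S}u_j'\phi(u_j)\,\PP^s_{S\cup\{j\}}(E_S)\\
&+\frac12\sum_{\substack{j,k\in V_S\\ j\ne k}}c_{jk}'\,\phi_2(u_j,u_k;c_{jk})\,\PP^s_{S\cup\{j,k\}}(E_S).
\end{aligned}
\end{equation}
The close pairs contribute $O(n^{-\alpha})$, by Lemma \ref{close}(ii).

By \eqref{standard} and \eqref{mills},
\[
\phi(u_j)=\phi(u)e^{sw_{Sj}}(1+o(1/L)),\qquad\phi(u)=\frac{tu}n(1+O(1/L)).
\]
Since $w_{Sj}=o(1)$, it follows that
\[
u_j'\phi(u_j)=-\frac tn\big(w_{Sj}e^{sw_{Sj}}+o(1/L)\big).
\]
For a far pair $c_{jk}=o(1/L)$, so
\begin{equation}\label{factor}
\frac{\phi_2(u_j,u_k;c_{jk})}{\phi(u_j)\phi(u_k)}=\exp\big(c_{jk}u_ju_k+O(c_{jk}^2L)\big)=e^{sw_{jk}}(1+o(1/L)).
\end{equation}
Using $w_{jk}=o(1)$ in the same way, we get
\[
c_{jk}'\,\phi_2(u_j,u_k;c_{jk})=\frac{t^2}{n^2}\big(w_{jk}e^{s(w_{Sj}+w_{Sk}+w_{jk})}+o(1/L)\big).
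\]
In all these terms the set $S'=S\cup\{j\}$ or $S'=S\cup\{j,k\}$ is separated, and $V_{S'}\subset V_S$. Lemma \ref{close}(i) shows that $\PP^s_{S'}(E_S)=\PP^s_{S'}(E_{S'})+O(n^{-\alpha})$. Finally multiply \eqref{plackett} by $e^t$. Since $1/L\le\delta$, and $e^tn^{-\alpha}=o(\delta)$ by \eqref{trange}, we obtain \eqref{ode}.
\end{proof}

\begin{lem}\label{solution}
We have $R_S(s)=1+O(\delta^{5/8}\ell^2)$ and
\[
R_S(1)=1-\frac tn\sum_{j=1}^n\Big(w_{Sj}+\frac{w_{Sj}^2}2\Big)+\beta_nt^2+\cE .
\]
\end{lem}

\begin{proof}
By \eqref{av2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{l1}
\frac1n\sum_j|w_{Sj}|\lesssim\delta^{1/2},\qquad\frac1{n^2}\sum_{j,k}|w_{jk}|\lesssim\delta^{1/2}.
\end{equation}
So the absolute values of the coefficients of the $R$'s on the right of \eqref{ode} add up to $O(\delta^{1/2}\ell^2)$. Integrating \eqref{ode}, we find that for every fixed $d$ and large $n$,
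\[
M_d\le2+\delta^{1/3}M_{d+2}.
\]
Apply this $27$ times, and use the bound $M_{d+54}\le2\delta^{-9}$ from \eqref{trange}. The result is $M_d\lesssim1$ for every fixed $d$. Integrating \eqref{ode} again now gives, for every fixed $d$,
\begin{equation}\label{first}
R_S(s)=1+O(\delta^{1/2}\ell^2).
\end{equation}

Let $T_S(s)$ be the sum of the first two terms on the right of \eqref{ode}, with every $R$ replaced by $1$. Extending the sums to all $j,k\in[n]$ costs $O(\ell^2m/n)$. Expand the exponentials to first order. The remainders are cubic in the $w$'s, so their averages are $o(\delta)$, by \eqref{av2} and $\max|w_{ij}|=o(1)$. The mixed terms satisfy
\[
\frac1{n^2}\sum_{j,k}w_{jk}(w_{Sj}+w_{Sk})=\frac2n\sum_j\bar w_jw_{Sj}=O(\delta^{9/8}),
\]
by \eqref{av2} and \eqref{l1}. Hence
\begin{equation}\label{T}
T_S(s)=-\frac tn\sum_j(w_{Sj}+sw_{Sj}^2)+\frac{t^2}{2n^2}\sum_{j,k}(w_{jk}+sw_{jk}^2)+\cE .
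\end{equation}
In particular $T_S(s)=O(\delta^{5/8}\ell^2)$, by \eqref{av2}.

Suppose that $|R_{S'}(s)-1|\le\eta$ for all $s$ and all separated $S'$ with $|S'|\le d+2$. Then \eqref{ode} gives
\[
R_S'(s)=T_S(s)+O(\eta\,\delta^{1/2}\ell^2)+\cE .
\]
By \eqref{first} we may take $\eta=O(\delta^{1/2}\ell^2)$. This proves the first assertion, for every fixed $d$. We may therefore take $\eta=O(\delta^{5/8}\ell^2)$, and then $R_S'=T_S+\cE$. Integrating \eqref{T} over $s\in[0,1]$ and using \eqref{av1} proves the second assertion.
\end{proof}

We turn to the density. For any $S\subset[n]$ and $u\in\RR$, let $\phi_S(u)$ be the density of $(X_i)_{i\in S}$ at $u\one$, with $\phi_\emptyset=1$. Put
\[
G_S(u)=\phi_S(u)\,\PP(X_{(n)}\le u\mid X_i=u\text{ for all }i\in S).
\]
Thus $F_n(x)=G_\emptyset(u)$. The formula for $f_n$ below and the monotonicity of $f_n/\phi(u)$ are known; see Chernozhukov, Chetverikov and Kato \cite{CCK}.

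\begin{lem}\label{exact}
Let $e_S=\one^T\Sigma_S^{-1}\one$ and $\pi_{Sj}=g_j^T\Sigma_S^{-1}\one$, where $g_j=(r_{i-j})_{i\in S}$; both are $0$ if $S=\emptyset$. For all $u\in\RR$,
\begin{equation}\label{recursion}
G_S'(u)=-u\,e_SG_S(u)+\sum_{j\notin S}(1-\pi_{Sj})\,G_{S\cup\{j\}}(u).
\end{equation}
The density $f_n$ is smooth and positive, and for all $x\in\RR$,
\begin{gather}
f_n=\frac1a\sum_iG_{\{i\}}(u),\qquad f_n'=-\frac uaf_n+\frac1{a^2}\sum_{i\ne j}(1-r_{i-j})\,G_{\{i,j\}}(u),\label{density}\\
-\frac ua\le\frac{f_n'}{f_n}\le\frac{f_n}{F_n}.\label{score}
\end{gather}
\end{lem}

\begin{proof}
We have $\phi_S(u)=\phi_S(0)e^{-e_Su^2/2}$. Under the conditioning, $X_j=\pi_{Sj}u+U_j$ for $j\notin S$, where $(U_j)$ is a nondegenerate centered Gaussian vector whose law does not depend on $u$. So the conditional probability in $G_S$ is the distribution function of $(U_j)$ at the point $((1-\pi_{Sj})u)_{j\notin S}$. Its $j$th partial derivative at that point is $G_{S\cup\{j\}}(u)/\phi_S(u)$. This proves \eqref{recursion}. The cases $|S|\le1$ give \eqref{density}, which implies the lower bound in \eqref{score}.

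By Pr\'ekopa's theorem \cite{Prekopa}, the distribution function of a log-concave density on $\RR^n$ is log-concave. Restricting it to the diagonal shows that $F_n$ is log-concave. This is the upper bound in \eqref{score}.
\end{proof}

For a smooth function $\psi$ define
\[
\cA\psi=\frac{(\lambda\psi)'}\lambda=\psi'+(e^{-x}-1)\psi .
\]

\begin{lem}\label{local}
Uniformly on $\cW$, we have $F_n=\Lambda\,(1+o(1))$ and
\[
f_n=\lambda\,(1+\cA\psi_n+\cE),\qquad\Big(\log\frac{f_n}\lambda\Big)'=(\cA\psi_n)'+\cE .
\]
In particular $f_n/\lambda\to1$ uniformly on $\cW$.
\end{lem}

\begin{proof}
By Lemma \ref{close}(i) and \eqref{trange}, for separated $S$ with $|S|\le2$,
\begin{equation}\label{GR}
G_S(u)=\phi_S(u)\,e^{-t}\big(R_S(1)+o(\delta)\big).
\end{equation}
The case $S=\emptyset$ gives the claim on $F_n$, because $t-y\to0$. Now average Lemma \ref{solution} over $S=\{i\}$, and use \eqref{av1} and $n\phi(u)=th(u)$. This yields
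\begin{equation}\label{f}
f_n=\frac{th(u)}a\,e^{-t}\big(1+\beta_n(t^2-2t)+\cE\big).
\end{equation}

Next consider the sum over pairs in \eqref{density}. For a far pair, as in \eqref{factor},
\[
(1-r_{i-j})\phi_{\{i,j\}}(u)=\phi(u)^2e^{w_{ij}}(1+o(1/L)).
\]
With $R=R_{\{i,j\}}(1)$, write
\[
e^{w_{ij}}R=1+(e^{w_{ij}}-1)+(R-1)+(e^{w_{ij}}-1)(R-1).
\]
Sum each of the four terms over the ordered far pairs and divide by $n^2$. The close pairs form a fraction $O(m/n)$ of all pairs, so the first term gives $1+o(\delta)$. The second gives $2\beta_n+o(\delta)$, by Lemma \ref{averages}. The fourth gives $O(\delta^{9/8}\ell^2)=o(\delta)$, by \eqref{l1} and Lemma \ref{solution}. For the third, Lemma \ref{averages} shows that
\[
\frac1{n^3}\sum_{i,j,k}\Big(w_{ik}+w_{jk}+\frac{(w_{ik}+w_{jk})^2}2\Big)=4\beta_n+\frac1n\sum_k\bar w_k^2+o(\delta)=4\beta_n+o(\delta).
\]
So by Lemma \ref{solution} the third term gives $\beta_n(t^2-4t)+\cE$.

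The close pairs contribute $O(n^{-\alpha})$ to \eqref{density}, by Lemma \ref{close}(ii). This is $o(\delta)\,t^2e^{-t}$, by \eqref{trange}. Altogether
\[
f_n'+\frac uaf_n=\Big(\frac{th(u)}a\Big)^2e^{-t}\big(1+\beta_n(t^2-4t+2)+\cE\big).
\]
Dividing by \eqref{f}, we get
\begin{equation}\label{fprime}
\frac{f_n'}{f_n}=-\frac ua+\frac{th(u)}a\big(1+\beta_n(2-2t)+\cE\big).
\end{equation}
Insert \eqref{basic} in \eqref{f} and \eqref{fprime}. Since $\lambda=ye^{-y}$ and $\lambda'/\lambda=y-1$,
\begin{align*}
f_n/\lambda&=1+\theta'+(y-1)\theta+\beta_n(y^2-2y)+\cE,\\
(\log(f_n/\lambda))'&=\theta''+(y-1)\theta'-y\theta+\beta_n(2y-2y^2)+\cE .
\end{align*}
These are the stated formulas, because $\cA y=y^2-2y$ and $y'=-y$.
\end{proof}

It remains to show that the complement $\cW^c$ of the window is negligible. For the Gumbel law this is immediate: the substitution $y=e^{-x}$ gives, for every fixed $C$,
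\begin{equation}\label{gumbeltail}
\int_{\cW^c}\omega^C\lambda\,dx\lesssim\ell^Ce^{-\ell}=O(\delta^3).
\end{equation}

\begin{lem}\label{tails}
We have $f_n(x)\lesssim e^{C|x|}$ on $\RR$, and
\[
\int_{\cW^c}\Big(\omega^2+\Big(\frac{f_n'}{f_n}\Big)^2\Big)f_n\,dx=O(\delta^3).
\]
\end{lem}

\begin{proof}
\emph{Step 1: the right tail.} For $x\ge0$, \eqref{density} gives
\[
f_n(x)\le\frac{n\phi(u)}a\le\frac{n\phi(b)}a\,e^{-bx/a}\lesssim e^{-x/2}.
\]
Also $F_n(x)\ge F_n(0)\to e^{-1}$. Hence $|f_n'/f_n|\lesssim1+x$ by \eqref{score}, and the integral over $(\ell,\infty)$ is $O(\ell^2\delta^{9/2})$.

\emph{Step 2: rough bounds on the left.} We show that
\begin{equation}\label{rough}
f_n(x)+|f_n'(x)|+|f_n''(x)|\lesssim e^{C|x|}\qquad(x\le0).
\end{equation}
Let $H_k(u)=\sum_{|S|=k}\phi_S(u)$. We first check that $H_k(b)\lesssim a^k$ for $k=1,2,3$. We know that $H_1(b)=n\phi(b)\sim a$. In $H_2(b)$ each far pair contributes $O(\phi(b)^2)$, and the close pairs together contribute at most $n^{-2\alpha+o(1)}$.

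In $H_3(b)$, consider first the triples in which one index is far from the other two. Condition the variables at those two indices to equal $b$. By Lemma \ref{nondeg} and \eqref{far}, the remaining variable has mean $o(b/L)$ and variance $1-o(L^{-2})$, so its conditional density at $b$ is $O(\phi(b))$. These triples contribute $O(n\phi(b)H_2(b))=O(a^3)$. In any other triple $i<j<k$, both gaps are at most $m$, and $\phi_{\{i,j,k\}}(b)\lesssim\phi_{\{i,j\}}(b)$ by Lemma \ref{nondeg}. These triples contribute at most $m\,n^{-2\alpha+o(1)}=o(1)$.

For $x\le0$ we have $b^2-u^2\le2b|x|/a\le4|x|$. By Lemma \ref{nondeg}, $e_S$ and $\pi_{Sj}$ are bounded for $|S|\le3$. Since $\phi_S(u)=\phi_S(b)e^{e_S(b^2-u^2)/2}$, we get $H_k(u)\lesssim a^ke^{C|x|}$ for $k\le3$. By \eqref{recursion} and $0\le G_S\le\phi_S$,
\[
|F_n^{(k)}(x)|\lesssim a^{-k}\sum_{j=1}^k(1+|u|)^{k-j}H_j(u)\qquad(k=1,2,3).
\]
As $1+|u|\lesssim a(1+|x|)$, this proves \eqref{rough}. With Step 1 it also proves the first assertion of the lemma.

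\emph{Step 3: decay on the left.} Put $x_k=-\log\ell-k$ and $J_k=[x_k-1,x_k]$ for $k\ge0$. By Lemma \ref{local}, $F_n(x_0)\sim\delta^9$ and $f_n(x_0)\sim\ell\delta^9$. The concave function $\log F_n$ lies below its tangent at $x_0$, so $F_n(x_k)\lesssim\delta^9e^{-\ell k/2}$.

By \eqref{score}, $f_n'/f_n\ge-2$ on $(-\infty,0]$, so $e^{2x}f_n(x)$ is nondecreasing there. It follows that $\sup_{J_k}f_n\le e^2f_n(x_k)$, and that $f_n(x_k)\le e^2F_n(x_{k-1})$ for $k\ge1$. Thus, for all $k\ge0$,
\begin{equation}\label{decay}
\sup_{J_k}f_n\lesssim\nu_k:=\ell\delta^9e^{-\ell(k-1)_+/2}.
\end{equation}

\emph{Step 4: the Fisher integral on the left.} We use a one-sided form of Glaeser's inequality \cite{Glaeser}. Fix $k$ and let $g(x)=e^{2(x-x_k)}f_n(x)$. By \eqref{rough} and Step 3, on $[x_k-2,x_k]$ we have
\[
g>0,\qquad0\le g'\le B_k,\qquad|g''|\le B_k,\qquad\text{where }B_k=C\ell^Ce^{Ck}.
\]
For $x\in J_k$ put $v=g'(x)/B_k\in[0,1]$. Taylor's formula gives
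\[
0\le g(x-v)\le g(x)-vg'(x)+\frac{B_kv^2}2=g(x)-\frac{g'(x)^2}{2B_k}.
\]
Hence $0\le g'/\sqrt g\le\sqrt{2B_k}$ on $J_k$, and
\[
\int_{J_k}\frac{(g')^2}g\,dx\le\sqrt{2B_k}\int_{J_k}\frac{g'}{\sqrt g}\,dx\le2\sqrt{2B_k\,g(x_k)}\lesssim\sqrt{B_k\nu_k}.
\]
On $J_k$ we have $f_n'/f_n=g'/g-2$, $f_n\le e^2g$ and $\omega\lesssim\ell e^k$. By \eqref{decay}, the integral in the lemma over $(-\infty,x_0)$ is therefore at most a constant times
\[
\sum_{k\ge0}\big(\ell^2e^{2k}\nu_k+\sqrt{B_k\nu_k}\big).
\]
Since $\ell\to\infty$, for large $n$ each term with $k\ge2$ is at most half the preceding one. So the sum is $O(\ell^C\delta^{9/2})=O(\delta^3)$.
\end{proof}

\section{Proof of Theorem \ref{main}}

Let $\cV$ be the linear span of the functions $1$, $x$, $x^2$ and $e^{-x}$. For $\psi\in\cV$ define
\begin{equation}\label{norms}
\begin{gathered}
N_1(\psi)=\sup_\RR|\lambda\psi|,\qquad N_2(\psi)=\int_\RR|\psi|\lambda\,dx,\qquad N_3(\psi)=\int_\RR|\cA\psi|\lambda\,dx,\\
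N_4(\psi)=\Big(\frac12\int_\RR(\cA\psi)^2\lambda\,dx\Big)^{1/2},\qquad N_5(\psi)=\Big(\frac14\int_\RR[(\cA\psi)']^2\lambda\,dx\Big)^{1/2}.
\end{gathered}
\end{equation}
These are norms on $\cV$. Indeed, $\lambda\psi$ vanishes at $\pm\infty$. So $\cA\psi=0$ forces $\psi=0$. For the same reason $\int(\cA\psi)\lambda\,dx=0$, so $(\cA\psi)'=0$ forces $\cA\psi=0$. All norms on $\cV$ are equivalent, and therefore
\begin{equation}\label{order}
N_j(\psi_n)\asymp\delta\qquad(1\le j\le5).
\end{equation}

Consider now the constants \eqref{classical}, and put $c_n=\log\sqrt{4\pi L}\sim\frac12\log\log n$. Then $b=a-c_n/a$ and $n\phi(b)/a=e^{-c_n^2/(4L)}$. By \eqref{pq} and \eqref{mills},
\[
q_n=O(c_n/L)=o(\varepsilon_n),\qquad p_n=\frac{c_n^2}{4L}+\log(1+q_n)=\varepsilon_n(1+o(1)).
\]
So these constants are admissible. Since also $1/L=o(\varepsilon_n)$, for them
\begin{equation}\label{reduce}
N_j(\psi_n)=N_j(\psi_n^0)(1+o(1)),\qquad\text{where }\psi_n^0(x)=\varepsilon_n+\beta_ne^{-x}.
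\end{equation}

In each subsection below we first express the distance through $N_j(\psi_n)$, for arbitrary admissible constants. We then evaluate $N_j(\psi_n^0)$. By \eqref{order} and \eqref{reduce}, this proves the corresponding line of Theorem \ref{main}.

The first three distances use the function $\Delta_n=F_n-\Lambda-\lambda\psi_n$, which vanishes at $\pm\infty$. On $\cW$ we have $\Delta_n'=\lambda\cE$ by Lemma \ref{local}, and every power of $\omega$ is integrable against $\lambda$. On $\cW^c$ we use Lemma \ref{tails} and \eqref{gumbeltail}. This gives
\begin{equation}\label{Delta}
\int_\RR(1+|x|)\,|\Delta_n'(x)|\,dx=o(\delta).
\end{equation}

\subsection{Berry--Esseen bound}
By \eqref{Delta}, $\sup|\Delta_n|=o(\delta)$. Hence
\[
\sup_{x\in\RR}|F_n(x)-\Lambda(x)|=N_1(\psi_n)+o(\delta).
\]
Since $\lambda\psi_n^0=e^{-y}(\varepsilon_ny+\beta_ny^2)$, we have $N_1(\psi_n^0)=\kappa_n$.

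\subsection{$W_1$ Wasserstein distance}
Bound $|\Delta_n(x)|$ by $\int_x^\infty|\Delta_n'|$ for $x\ge0$, and by $\int_{-\infty}^x|\Delta_n'|$ for $x<0$. Fubini's theorem and \eqref{Delta} give $\int|\Delta_n|\,dx\le\int|x\Delta_n'|\,dx=o(\delta)$. Hence
\[
W_1(\cL(Y_n),\Lambda)=N_2(\psi_n)+o(\delta).
\]
As $\psi_n^0>0$ and $\int y^k\lambda\,dx=k!$, we have $N_2(\psi_n^0)=\varepsilon_n+\beta_n$.

\subsection{Total variation}
Since $f_n-\lambda=\lambda\,\cA\psi_n+\Delta_n'$, \eqref{Delta} gives
\[
\|\cL(Y_n)-\Lambda\|_{\rm TV}=N_3(\psi_n)+o(\delta).
\]
The derivative of $e^{-y}(\varepsilon_ny+\beta_ny^2)$ in $y$ is $e^{-y}(\varepsilon_n+(2\beta_n-\varepsilon_n)y-\beta_ny^2)$, which has exactly one positive zero. So $\lambda\psi_n^0$ rises from $0$ to $\kappa_n$ and then falls to $0$. Hence $N_3(\psi_n^0)=2\kappa_n$.

\subsection{Kullback--Leibler divergence}
Let $\chi(v)=v\log v-v+1\ge0$. Then $D_{\rm KL}(\cL(Y_n)|\Lambda)=\int\chi(f_n/\lambda)\lambda\,dx$. The bound $f_n\lesssim e^{C|x|}$ gives $\log(f_n/\lambda)\le C\omega$, so
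\[
0\le\chi(f_n/\lambda)\lambda\le C\omega f_n+\lambda .
\]
By Lemma \ref{tails} and \eqref{gumbeltail}, the set $\cW^c$ contributes $O(\delta^3)$. On $\cW$ the ratio $f_n/\lambda$ tends to $1$ uniformly, and $\chi(v)\sim(v-1)^2/2$ as $v\to1$. Thus Lemma \ref{local} gives
\[
D_{\rm KL}(\cL(Y_n)|\Lambda)=\frac{1+o(1)}2\int_\cW(\cA\psi_n+\cE)^2\lambda\,dx+O(\delta^3)=N_4(\psi_n)^2+o(\delta^2).
\]
We have $\cA\psi_n^0=\varepsilon_n(y-1)+\beta_n(y^2-2y)$. The integrals of $(y-1)^2$, $(y-1)(y^2-2y)$ and $(y^2-2y)^2$ against $\lambda$ are $1$, $2$ and $8$. Hence
\[
N_4(\psi_n^0)^2=\tfrac12\varepsilon_n^2+2\varepsilon_n\beta_n+4\beta_n^2 .
\]

\subsection{Fisher information}
We have $|(\log(f_n/\lambda))'|\le|f_n'/f_n|+\omega$. So $\cW^c$ contributes $O(\delta^3)$, by Lemma \ref{tails}. On $\cW$ we apply Lemma \ref{local}, and obtain
\[
I(\cL(Y_n)|\Lambda)=\frac{1+o(1)}4\int_\cW\big((\cA\psi_n)'+\cE\big)^2\lambda\,dx+O(\delta^3)=N_5(\psi_n)^2+o(\delta^2).
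\]
We have $(\cA\psi_n^0)'=-\varepsilon_ny-2\beta_n(y^2-y)$. The integrals of $y^2$, $y(y^2-y)$ and $(y^2-y)^2$ against $\lambda$ are $2$, $4$ and $14$. Hence
\[
N_5(\psi_n^0)^2=\tfrac12\varepsilon_n^2+4\varepsilon_n\beta_n+14\beta_n^2 .
\]

This proves the five formulas. The last assertion of Theorem \ref{main} follows from them and from the inequalities $(\varepsilon_n+\beta_n)/e\le\kappa_n\le\varepsilon_n/e+\beta_n$. \qed

\section{Influence of the scaling and centering constants}

To treat the five quantities together, let $\cD_1(Y)$, $\cD_2(Y)$ and $\cD_3(Y)$ be the Berry--Esseen bound, the $W_1$ distance and the total variation distance between $\cL(Y)$ and $\Lambda$. Put also
\[
\cD_4(Y)=D_{\rm KL}(\cL(Y)|\Lambda)^{1/2},\qquad\cD_5(Y)=I(\cL(Y)|\Lambda)^{1/2}.
\]

\begin{thm}\label{general}
Let $(X_i)$ be as in Theorem \ref{main}. Let $a_n>0$ and $b_n$ be arbitrary, put $Y_n=a_n(X_{(n)}-b_n)$, and define $p_n,q_n$ by \eqref{pq}. Then $Y_n$ converges weakly to $\Lambda$ if and only if $p_n\to0$ and $q_n\to0$. In that case, for $1\le j\le5$ and with the norms \eqref{norms},
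\[
\cD_j(Y_n)=N_j\Big(p_n+q_nx+\frac{x^2}{4\log n}+\beta_ne^{-x}\Big)(1+o(1)).
\]
In particular $\cD_j(Y_n)\asymp|p_n|+|q_n|+(\log n)^{-1}+\beta_n$.
\end{thm}

\begin{proof}
For admissible constants the formulas were proved in Section 3, and they imply weak convergence.

Conversely, suppose that $Y_n$ converges weakly to $\Lambda$. Define $b_n^*$ by $n\Psi(b_n^*)=1$, and put $a_n^*=h(b_n^*)$. These constants are admissible, so they give the same limit. By the convergence of types theorem \cite[Theorem 1.2.3]{LLR}, $a_n/a_n^*\to1$ and $a_n^*(b_n-b_n^*)\to0$. By \eqref{mills}, it follows that $q_n\to0$ and $p_n=\int_{b_n^*}^{b_n}h(u)\,du\to0$.
\end{proof}

For independent variables and $j=1,3$, expansions of this kind belong to the second-order theory of \cite{dHR}. The additional term $\beta_ne^{-x}$ is linearly independent of $1$, $x$ and $x^2$. So no choice of constants can remove it, and it cannot cancel the term responsible for Hall's rate. The next theorem makes this precise. Below, $\zeta$ is the Riemann zeta function.

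\begin{thm}\label{best}
Let $(X_i)$ be as in Theorem \ref{main}. For $1\le j\le5$,
\[
\inf_{a>0,\ b\in\RR}\cD_j\big(a(X_{(n)}-b)\big)=(1+o(1))\min_{p,q\in\RR}N_j\Big(p+qx+\frac{x^2}{4\log n}+\beta_ne^{-x}\Big),
\]
and both sides have order $(\log n)^{-1}+\beta_n$. For the Kullback--Leibler divergence,
\begin{multline*}
\inf_{a>0,\ b\in\RR}D_{\rm KL}\big(\cL(a(X_{(n)}-b))\,|\,\Lambda\big)\\
\sim\Big(\frac{11\pi^4}{2880}-\frac{3\zeta(3)^2}{4\pi^2}\Big)\frac1{(\log n)^2}+\frac{6\zeta(3)}{\pi^2}\,\frac{\beta_n}{\log n}+\Big(2-\frac{12}{\pi^2}\Big)\beta_n^2 .
\end{multline*}
\end{thm}

\begin{proof}
Fix $j$ and denote the minimum on the right by $\tau_n$. It is the norm of $x^2/(4L)+\beta_ne^{-x}$ in the two-dimensional quotient of $(\cV,N_j)$ by the affine functions. Hence $\tau_n\asymp1/L+\beta_n$. By equivalence of norms, a minimizing pair satisfies $|p|+|q|\lesssim\tau_n\to0$. For large $n$ we can solve \eqref{pq} for $b_n$ and then for $a_n$ with these values of $p$ and $q$. By Theorem \ref{general}, the infimum is at most $\tau_n(1+o(1))$.

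For the lower bound, choose $a_n,b_n$ so that $\cD_j(Y_n)$ exceeds the infimum by at most $1/n=o(\tau_n)$. Then $\cD_j(Y_n)\to0$, and we claim that $Y_n$ converges weakly to $\Lambda$. This is clear for $j\le3$, and follows from Pinsker's inequality for $j=4$. For $j=5$, recall that the log-concave law $\Lambda$ satisfies a Poincar\'e inequality $\operatorname{Var}_\Lambda(g)\le C\int(g')^2\lambda\,dx$ \cite{Bobkov}. Taking $g=\sqrt{f_n/\lambda}$ and using the Cauchy--Schwarz inequality, we get
\[
\tfrac14\|\cL(Y_n)-\Lambda\|_{\rm TV}^2\le1-\Big(\int\sqrt{f_n\lambda}\,dx\Big)^2\le C\,I(\cL(Y_n)|\Lambda)\to0 .
\]
So Theorem \ref{general} applies in all cases, and gives $\cD_j(Y_n)\ge\tau_n(1+o(1))$.

It remains to compute $\tau_n$ for $j=4$. For $\psi,g\in\cV$, two integrations by parts and the identity $(\cA g)'=\cA(g')-yg$ give
\[
\langle\psi,g\rangle:=\int(\cA\psi)(\cA g)\lambda\,dx=\int(\psi'g'+y\psi g)\lambda\,dx .
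\]
Let $\xi=x+1-\gamma$, where $\gamma$ is the Euler--Mascheroni constant. Under the probability density $y^k\lambda/k!$, the variable $x$ has moment generating function $v\mapsto\Gamma(k+1-v)/k!$. So $\xi$ has mean $1-\sum_{i=1}^ki^{-1}$, and its cumulant of order $d\ge2$ is $(d-1)!\,(\zeta(d)-\sum_{i=1}^ki^{-d})$. Writing $\zeta_d=\zeta(d)$, we obtain the following table of inner products:
\[
\begin{array}{c|cccc}
&1&\xi&\xi^2&y\\\hline
1&1&0&\zeta_2-1&2\\
\xi&0&\zeta_2&2\zeta_3&-2\\
\xi^2&\zeta_2-1&2\zeta_3&6\zeta_4+3\zeta_2^2-2\zeta_2+1&2\zeta_2-2\\
y&2&-2&2\zeta_2-2&8
\end{array}
\]
The functions $x^2$ and $\xi^2$ differ by an affine function. Subtract from $\xi^2/(4L)+\beta_ny$ its projections on the orthogonal vectors $1$ and $\xi$. The squared length of the remainder is
\[
2\tau_n^2=\Big(6\zeta_4+2\zeta_2^2-\frac{4\zeta_3^2}{\zeta_2}\Big)\frac1{16L^2}+\frac{2\zeta_3}{\zeta_2}\,\frac{\beta_n}L+\Big(4-\frac4{\zeta_2}\Big)\beta_n^2 .
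\]
Inserting $\zeta_2=\pi^2/6$ and $\zeta_4=\pi^4/90$ gives the stated formula.
\end{proof}

\begin{rmk}
Under \eqref{berman}, Theorem \ref{best} shows that Hall's rate $1/\log n$ is attainable in any one of $\cD_1,\dots,\cD_5$ if and only if $\beta_n=O(1/\log n)$. This holds, for example, when $r_k=O((\log k)^{-2})$. For independent variables, the least Kullback--Leibler divergence over all norming constants is asymptotic to $c/(\log n)^2$, where $c=\frac{11\pi^4}{2880}-\frac{3\zeta(3)^2}{4\pi^2}\approx0.262$.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{Berman} S. M. Berman, Limit theorems for the maximum term in stationary sequences, \emph{Ann. Math. Statist.} 35 (1964), 502--516.

\bibitem{Bobkov} S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, \emph{Ann. Probab.} 27 (1999), 1903--1921.

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, \emph{Probab. Theory Related Fields} 162 (2015), 47--70.

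\bibitem{GJU} A. Gasull, M. Jolis and F. Utzet, On the norming constants for normal maxima, \emph{J. Math. Anal. Appl.} 422 (2015), 376--396.

\bibitem{Glaeser} G. Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, \emph{Ann. Inst. Fourier} 13 (1963), 203--210.

\bibitem{dHR} L. de Haan and S. Resnick, Second-order regular variation and rates of convergence in extreme-value theory, \emph{Ann. Probab.} 24 (1996), 97--124.

\bibitem{Hall} P. Hall, On the rate of convergence of normal extremes, \emph{J. Appl. Probab.} 16 (1979), 433--439.

\bibitem{HJ} L. Holst and S. Janson, Poisson approximation using the Stein--Chen method and coupling: number of exceedances of Gaussian random variables, \emph{Ann. Probab.} 18 (1990), 713--723.

\bibitem{Johnson} O. Johnson, Information-theoretic convergence of extreme values to the Gumbel distribution, arXiv:2007.03569.

\bibitem{LLR} M. R. Leadbetter, G. Lindgren and H. Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}, Springer, New York, 1983.

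\bibitem{LMT} L. Lei, Y. Ma and B. Tian, Revisit on the convergence rate of normal extremes, arXiv:2507.09496.

\bibitem{LM} J. Li and S. Muirhead, The maximum of a strongly correlated Gaussian process, arXiv:2605.20700.

\bibitem{MY} Y. Mittal and D. Ylvisaker, Limit distributions for the maxima of stationary Gaussian processes, \emph{Stochastic Process. Appl.} 3 (1975), 1--18.

\bibitem{Piterbarg} V. I. Piterbarg, \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}, Amer. Math. Soc., Providence, 1996.

\bibitem{Plackett} R. L. Plackett, A reduction formula for normal multivariate integrals, \emph{Biometrika} 41 (1954), 351--360.

\bibitem{Prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{Rootzen} H. Rootz\'en, The rate of convergence of extremes of stationary normal sequences, \emph{Adv. in Appl. Probab.} 15 (1983), 54--80.

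\end{thebibliography}

\end{document}
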